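# Worst-Case Throughput of Acyclic Cell-Transmission Networks Subject to Intermittent Loss of Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A routing fault in a transportation or communication network can misdirect traffic without reducing any capacity. This paper asks what fraction of the min-cut capacity can be guaranteed if the controller works a fraction $p$ of the time and the flows are otherwise arbitrary, subject to physical limits. We consider acyclic single-commodity cell-transmission networks with finite link storage, depth $L$, and common free-flow and wave speeds $v$ and $w$. Control fails at rate $\sigma$ and recovers at rate $\lambda$, and we put $\nu=\sigma/(2\sigma+2\lambda+v+w)$. We show that (i) an open-loop control guarantees the fraction $p/(1+\nu L)$ against every fault; (ii) on the worst networks of each depth $L\ge3$, no monotone feedback improves on this by more than the factor $1+3\nu$, which tends to one as $p\to1$; (iii) no non-anticipating controller improves on it in the worst case by more than the factor $\max\{2,1+3\nu\}$. For a general irreducible finite-state disruption process, the same control guarantees $p/(1+(1-p)L)$. If one internal link may have infinite storage, no uniform positive guarantee exists.

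## 1 Introduction

### 1.1 Motivation

Road and data networks rely on controllers that route and meter traffic at junctions, and these controllers fail from time to time. Tang and Jin [1] model disruptions of such networks by a Markov process. They measure performance by the *resiliency score*, the ratio of the disrupted throughput to the nominal min-cut capacity. They prove two max-flow min-cut theorems. An open-loop control attains the min-expected-cut capacity when storage is infinite, and a mode-dependent control attains the expected-min-cut capacity when capacity disruptions are observed.

Both theorems concern lost capacity, and both require the commands of the controller to be executed. A stuck actuator leaves every cut at its nominal value. For faults of this kind, the method of [1] tests one given control against one given fault.

Operators often know the availability $p$ of a control system without knowing how it behaves after failing. What score can be promised from this information? A natural guess is $p$, since the expected-min-cut theorem gives this value when each fault shuts the whole network down. We show that misrouting can be worse than a shutdown by a factor linear in the depth of the network.

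### 1.2 Related work

The resilience of dynamic flow networks to persistent capacity reductions was studied by Como et al. [2] and by Como, Lovisari and Savla [3]; see the survey [4]. Finite storage can improve resilience in that setting [5], and the numerical example of [1] shows a similar effect. Markovian disruptions were analyzed for tandem links with random capacities [6] and for parallel links with sensing faults [7].

The closest work on misrouting is that of Wu and Modiano [8]. They compute the most damaging routing attack in a static model, where a fixed set of nodes is hijacked permanently and the other nodes use fixed splitting ratios. Here every node may be affected, but only intermittently, so storage and travel speeds matter. Bunn and Ostrovsky [9] found the optimal competitive ratio $1/n$ for routing on $n$ nodes with bounded buffers. Their adversary schedules the links, whereas ours moves the traffic. We know of no earlier minimax throughput bound for intermittent misrouting.

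Several ingredients of our proofs are known. Traffic that crosses a cut repeatedly wastes its capacity, as in Iri's uncontrollable flows [10] and Roughgarden's Braess graphs [11]. Lyapunov functions of $\ell_1$ type are standard for monotone networks [3, 4]. We also use the relation between monotonicity and non-expansiveness due to Crandall and Tartar [12], and the idea of saturating the input [13].

### 1.3 Our contributions

This paper addresses two questions for acyclic cell-transmission networks with finite storage and common speeds:

1. What resiliency score can be guaranteed without a model of the fault?
2. Can feedback guarantee more than open-loop control?

Theorem 1 answers the first question with the score $p/(1+\nu L)$ for a two-mode failure process. The control commands a fixed maximum flow and uses neither measurements nor failure statistics. The theorem also gives the score $p/(1+(1-p)L)$ for any irreducible finite-state mode process.

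Theorems 2 and 3 answer the second question in the worst case over networks. Among monotone controllers, the class considered in [1], the two-mode guarantee is optimal up to the factor $1+3\nu<1+\frac32(1-p)$, uniformly in $L\ge3$. Among all controllers it is optimal up to the factor $\max\{2,1+3\nu\}$. Both bounds hold even if the controller is designed with full knowledge of the fault. Proposition 1 shows that finite storage is essential.

Section 2 introduces the model. Section 3 presents the control and its guarantee. Section 4 proves the limits on other controllers, and Section 5 concludes. The lemmas are proved in the appendices.

## 2 Dynamic flow network with intermittent loss of control

Consider an acyclic network with link set $\mathcal E$. A constant demand $\alpha$ enters an origin link $o$, which has infinite storage. Every link lies on a route from $o$ to the destination. Let $\mathcal E'=\mathcal E\setminus\{o\}$. The *depth* $L$ is the largest number of links of $\mathcal E'$ on a route.

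We treat the destination as a fictitious link $d$, and we call the links entering it *exit links*. The set $\mathcal P$ contains all pairs $(e,j)$ of consecutive links, including those with $j=d$. Links have unit length, $X_e(t)$ is the density of link $e$, and $|\cdot|$ is the $1$-norm.

### 2.1 Flows, controllers and faults

Link $e$ has capacity $Q_e>0$. As in the cell transmission model [14] used in [1], its sending and receiving flows are

$$f_e(x_e)=\min\{vx_e,Q_e\},\qquad r_e(x_e)=\min\{Q_e,\,w(x_e^{\max}-x_e)\}.$$

The speeds $v,w>0$ are common to all links. The following assumption holds throughout, except in Proposition 1.

**Assumption 1 (Finite storage).** Every $e\in\mathcal E'$ satisfies $Q_e(1/v+1/w)\le x_e^{\max}<\infty$.

The lower bound is the usual condition under which a link can sustain its capacity. A vector $q\in\mathbb R_{\ge0}^{\mathcal P}$ is *feasible* at $x$ if

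$$\sum_jq_{ej}\le f_e(x_e)\quad(e\in\mathcal E),\qquad \sum_iq_{ie}\le r_e(x_e)\quad(e\in\mathcal E').$$

The densities are absolutely continuous and satisfy

$$\dot X_e=\alpha\mathbf 1_{\{e=o\}}+\sum_iq_{ie}-\sum_jq_{ej}.$$

The mode $S(t)$ is an irreducible finite-state Markov process with rates $\lambda_{ss'}$. One mode $s_0$ is nominal, and its stationary probability $p$ is the *availability*.

**Definition 1 (Controllers and faults).** A *controller* selects feasible flows while $S(t)=s_0$, with $q_{ed}=f_e(x_e)$ on exit links. A *fault* selects arbitrary feasible flows while $S(t)\ne s_0$. Both may use the whole past and may randomize. Formally, the flows are progressively measurable for a filtration with respect to which $S$ is Markov with the given rates.

Capacity reductions, sensing errors and actuation errors all produce feasible flows, so they are faults in this sense.

**Definition 2 (Monotone controllers).** A controller is *monotone* if its flows are a Lipschitz function of the current densities and, for all $e'\ne e$, the total inflow of $e$ is non-decreasing in $x_{e'}$ and the total outflow of $e$ is non-increasing in $x_{e'}$.

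This is Assumption 2 of [1]. We do not require the controller to be local.

In the *two-mode case*, the process jumps from $s_0$ to $s_1$ at rate $\sigma>0$ and returns at rate $\lambda>0$. Then

$$p=\frac{\lambda}{\sigma+\lambda},\qquad \nu:=\frac{\sigma}{2\sigma+2\lambda+v+w}<\frac{1-p}2. \tag{1}$$

For a Lipschitz function $W$, we write

$$\mathscr LW=\dot W+\sum_{s'}\lambda_{ss'}\big(W(s',x)-W(s,x)\big),$$

where $\dot W$ is the derivative along the trajectory in the current mode. Statements about derivatives hold for almost every time.

### 2.2 Stability and resiliency

Following [1], the network is *stable* if there is $Z<\infty$ such that, from every initial condition,

$$\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E|X(\tau)|\,d\tau\le Z.$$

The *throughput* is the supremum of the demands for which the network is stable. The *resiliency score* $\eta$ is the throughput divided by the nominal min-cut capacity $C$.

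## 3 Resilient control design

Let $u\in\mathbb R_{\ge0}^{\mathcal P}$ be a maximum flow. Let $u_e\le Q_e$ be its total on link $e$, so that $u_o=C$. Define

$$\varphi_e=\min\{1,f_e(x_e)/u_e\},\qquad \rho_e=\min\{1,r_e(x_e)/u_e\},$$

with $\varphi_e=\rho_e=1$ if $u_e=0$, and with $\rho_d=1$.

The *max-flow control* issues the constant commands $u_{ej}$. Under the proportional allocation rule of [1], the resulting flows are

$$q_{ej}=u_{ej}\min\{\varphi_e,\rho_j\},\qquad j\neq d. \tag{2}$$

This controller is monotone. It is the nominal-mode part of the mode-dependent control in [1].

### 3.1 Main result

**Theorem 1 (Guarantee against every fault).** *Consider an acyclic network of depth $L$ satisfying Assumption 1, under the max-flow control and any fault.*

*(i) In the two-mode case,*
$$\eta\ge\frac{p}{1+\nu L}.$$

*(ii) For every irreducible finite-state mode process,*
$$\eta\ge\frac{p}{1+(1-p)L}.$$

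Apart from the speeds, the bounds depend on the network only through its depth. When switching is slow relative to link travel times, $\nu\approx\sigma/(v+w)$, so the frequency of failures matters. When switching is fast, $\nu\approx(1-p)/2$, so only the fraction of time lost matters.

### 3.2 Proof of Theorem 1

Call $e\in\mathcal E'$ *starved* if $\varphi_e<1$ and *congested* if $\rho_e<1$. By Assumption 1, no link is both. Let $\ell_e$ be the largest number of links on a path from $e$ to the destination, counting $e$. Thus $\ell_o=L+1$ and $\ell_d=0$. Define

$$V^-=|x|+\frac1v\sum_{e\in\mathcal E'}u_e(1-\varphi_e),\qquad V^+=x_o+\frac1w\sum_{e\in\mathcal E'}u_e(1-\rho_e),$$

$$\Psi=\sum_{e\in\mathcal E}\ell_ex_e,\qquad M=\sum_{e\in\mathcal E'}u_e(\varphi_e+\rho_e-1)=\sum_{e\in\mathcal E'}\min\{u_e,f_e,r_e\}.$$

These functions satisfy

$$vV^-+wV^++M=v|x|+wx_o+\sum_{e\in\mathcal E'}u_e. \tag{3}$$

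The quantity $M$ has two roles. It limits the rate at which a fault can raise $V^-+V^+$, and it forces progress toward the destination in the nominal mode.

**Lemma 1.** *In the nominal mode, if $x_o\ge C/v$, then*

$$\dot V^\pm\le\alpha-C,\qquad \dot\Psi\le(L+1)\alpha-C-M. \tag{4}$$

*Under any feasible flows,*

$$\dot V^-+\dot V^+\le2\alpha+M,\qquad \tfrac12(\dot V^-+\dot V^+)+\dot\Psi\le(L+2)\alpha,\qquad \dot M\ge-(v+w)M. \tag{5}$$

We combine these estimates so that $M$ cancels in every mode. We then apply the following form of the Foster–Lyapunov criterion [15].

**Lemma 2.** *Let $Y,\Gamma>0$, and let $W(s,x)$ be Lipschitz with $W-Yx_o$ bounded. Suppose that*

$$\mathscr LW\le Y\alpha-\Gamma C\,\mathbf 1_{\{s=s_0\}}\quad\text{whenever }x_o\ge C/v.$$

*Then the network is stable if $\alpha<p\Gamma C/Y$.*

**Part (i).** Let $\Gamma=2\sigma+2\lambda+v+w$ and $Y=\Gamma+\sigma L$. Define

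$$W(s_0,x)=(\lambda+\tfrac\sigma2)(V^-+V^+)+vV^-+wV^++\sigma\Psi,\qquad W(s_1,x)=W(s_0,x)+M.$$

The coefficient of $x_o$ is $Y$, and the remaining terms are bounded. In mode $s_0$, (4) gives

$$\mathscr LW\le(2\lambda+\sigma+v+w)(\alpha-C)+\sigma\big((L+1)\alpha-C-M\big)+\sigma M=Y\alpha-\Gamma C.$$

By (3), up to an additive constant,

$$W(s_1,x)=\lambda(V^-+V^+)+\sigma\big(\tfrac12(V^-+V^+)+\Psi\big)+v|x|+wx_o.$$

Both $|x|$ and $x_o$ grow at rate at most $\alpha$. Hence in mode $s_1$, (5) gives

$$\mathscr LW\le\lambda(2\alpha+M)+\sigma(L+2)\alpha+(v+w)\alpha-\lambda M=Y\alpha.$$

Lemma 2 yields $\eta\ge p\Gamma/Y=p/(1+\nu L)$.

**Part (ii).** Put $c=v+w$. Let $\tau$ be the hitting time of $s_0$, and let $g_s=\mathbb E_s[e^{-c\tau}]$. Then $g_{s_0}=1$, and conditioning on the first jump gives

$$\sum_{s'}\lambda_{ss'}(g_{s'}-g_s)=cg_s,\qquad s\ne s_0.$$

Define

$$\delta:=\sum_s\lambda_{s_0s}(1-g_s)\le c\sum_s\lambda_{s_0s}\,\mathbb E_s\tau=c\,\frac{1-p}{p}.$$

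The last sum is the mean length of an excursion from $s_0$ divided by the mean sojourn in $s_0$, which gives the equality. Let $\Gamma=c+\delta$, $Y=\Gamma+\delta L$, and

$$W(s,x)=v|x|+wx_o+\delta\Psi-g_sM.$$

By (3), $W(s_0,x)$ equals $vV^-+wV^++\delta\Psi$ up to a constant. In mode $s_0$, therefore,

$$\mathscr LW\le c(\alpha-C)+\delta\big((L+1)\alpha-C-M\big)+\delta M=Y\alpha-\Gamma C.$$

In any other mode, $\dot\Psi\le(L+1)\alpha$, and (5) gives

$$\mathscr LW\le c\alpha+\delta(L+1)\alpha+cg_sM-cg_sM=Y\alpha.$$

Lemma 2 yields $\eta\ge p/(1+L\delta/(c+\delta))$. Since $\delta/(c+\delta)\le1-p$, the claim follows. ∎

## 4 Limits of resilient control

This section concerns the two-mode case. The parameters $\sigma,\lambda,v,w>0$ are arbitrary and fixed. Define

$$\beta=\frac{\sigma+\lambda+v}{\sigma},\qquad\gamma=\frac{\sigma+\lambda+w}{\sigma}.$$

Then $\beta,\gamma>1$ and $\beta+\gamma=1/\nu$.

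### 4.1 Main results

**Theorem 2 (Monotone controllers).** *For every $L\ge3$ and $\varepsilon>0$, there are an acyclic network of depth $L$ satisfying Assumption 1 and a fault under which every monotone controller has*

$$\eta\le\frac{p}{1+\dfrac{\nu(L-3)}{1+\nu}}+\varepsilon.$$

**Theorem 3 (All controllers).** *For every $L\ge3$ and $\varepsilon>0$, there are an acyclic network of depth $L$ satisfying Assumption 1 and a fault under which every controller has*

$$\eta\le\frac{p}{1+\dfrac{\nu(L-3)}{2-\nu}}+\varepsilon.$$

In both theorems the fault is fixed before the controller is chosen. It consists of actuators stuck at constant values. Its flows are local and monotone, and it reduces no capacity.

Let $\eta^*_{\rm all}$ be the infimum, over networks of depth $L$, of the best score that a controller can guarantee against all faults. Define $\eta^*_{\rm mon}$ in the same way using monotone controllers.

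**Corollary 1 (Minimax resiliency).** *In the two-mode case, for $L\ge3$,*

$$\frac p{1+\nu L}\le\eta^*_{\rm mon}\le(1+3\nu)\frac p{1+\nu L},\qquad \eta^*_{\rm mon}\le\eta^*_{\rm all}\le\max\{2,1+3\nu\}\frac p{1+\nu L}.$$

This follows from Theorems 1–3 and the inequality

$$\frac{1+3\nu+y}{1+y/a}\le\max\{1+3\nu,a\},$$

applied with $y=\nu(L-3)$ and $a\in\{1+\nu,\,2-\nu\}$. Letting $\sigma,\lambda\to\infty$ at fixed $p$ also shows that Theorem 1(ii) is optimal up to an absolute constant among bounds that depend only on $p$ and $L$.

**Proposition 1 (Infinite storage).** *For every $\varepsilon>0$, there are a network of depth $2$ and a fault under which every controller has $\eta\le\varepsilon$. One link $e\in\mathcal E'$ has $x_e^{\max}=\infty$ and $r_e\equiv Q_e$, and the other links satisfy Assumption 1.*

If that link is given any finite storage allowed by Assumption 1, however large, Theorem 1 restores the score $p/(1+2\nu)$. Spillback therefore protects the network. Unlike the storage effect observed in [1], this one cannot be removed by changing the controller.

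### 4.2 Numerical example

Take $v=1$ and $w=1/2$, as in the example of [1]. Let $\sigma=0.05$ and $\lambda=0.95$. Then $p=0.95$ and $\nu=1/70$, and a fault lasts about one link travel time. The bounds evaluate as follows.

| Depth $L$ | Guarantee, Theorem 1(i) | Monotone limit, Theorem 2 | General limit, Theorem 3 |
|---|---|---|---|
| 10 | 0.831 | 0.865 | 0.904 |
| 70 | 0.475 | 0.489 | 0.641 |
| 350 | 0.158 | 0.161 | 0.272 |

If the same faults stopped all traffic, the score would be $0.95$ at every depth.

### 4.3 Proof of Proposition 1

The next lemma is used in all three proofs. A controller cannot foresee a failure, so it cannot use a link without exposing a fixed share of that link's traffic to the fault.

**Lemma 3.** *Fix an interval $[0,T]$, an initial condition and a controller.*

*(a) Suppose that link $e$ discharges at rate $f_e$ whenever $S(t)=s_1$. Then its expected total outflow is at most $\beta$ times its expected outflow in mode $s_1$, plus $Q_e/\sigma$.*

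*(b) Suppose that link $e$ receives at rate $r_e$ whenever $S(t)=s_1$. Then its expected total inflow is at most $\gamma$ times its expected inflow in mode $s_1$, plus $Q_e/\sigma$.*

Let $Q_o=1$, and let two routes follow $o$. The first is a single link of capacity $1$. The second consists of an infinite-storage link $e$ of capacity $1$, followed by a link of capacity $\varepsilon/\beta$. Then $C=1$.

The fault sends $f_o$ into $e$. Let $F$ be the expected amount that it sends during $[0,T]$. Lemma 3(a) and the capacity of the link after $e$ give

$$\mathbb EX_o(T)\ge\alpha T-\beta F-1/\sigma,\qquad \mathbb EX_e(T)\ge F-\varepsilon T/\beta.$$

Hence $\mathbb E[X_o(T)+\beta X_e(T)]\ge(\alpha-\varepsilon)T-1/\sigma$. The network is unstable for every $\alpha>\varepsilon$. ∎

### 4.4 Proof of Theorem 2

**The network.** We use a ladder with nodes $a_0,\dots,a_{L-1}$ and $b_1,\dots,b_L$. Link $o$ enters $a_0$, and $b_L$ is the destination. The other links are listed below, where $C=Q'+Q''+L-2$ and $Q',Q''$ are parameters.

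| Link | Ends | Range | Capacity |
|---|---|---|---|
| entrance rail $A_k$ | $a_{k-1}\to a_k$ | $1\le k\le L-1$ | $C$ |
| exit rail $B_k$ | $b_{k-1}\to b_k$ | $2\le k\le L$ | $C$ |
| rung $R_k$ | $a_{k-1}\to b_k$ | $1\le k\le L$ | $Q'$ if $k=1$; $Q''$ if $k=L$; otherwise $1$ |
| return link $P_k$ | $b_{k-1}\to a_k$ | $2\le k\le L-2$ | $2C$ |

Let $Q_o=C$. The links with index $k$ form *layer* $k$, so the network is acyclic with depth $L$. The rungs form a cut and can be saturated simultaneously, so the min-cut capacity is $C$. Each return link has storage $N$, to be chosen. Every other link of $\mathcal E'$ has the least storage allowed by Assumption 1.

**The fault.** For $2\le k\le L-2$, let $n_k\in\{1,2\}$ be the number of links entering $b_{k-1}$. For each such link $e$, the flows in mode $s_1$ are

$$q_{eP_k}=\min\{f_e,\,r_{P_k}/n_k\},\qquad q_{P_kA_{k+1}}=\min\{f_{P_k},\,r_{A_{k+1}}\}.$$

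Exit links discharge as usual, and all other flows vanish. The allocation rule of [1] produces these flows when the commands on the indicated pairs are stuck at $C$ and all others at $0$. The flows satisfy the conditions of Definition 2. They take traffic that has already crossed a rung and return it to the entrance rail.

**Estimates over a window.** Fix an integer $T\ge1$. Put $m=2C(T+1/v+1/w)$ and take $N\ge2m$. Say that $P_k$ *has room* if its initial density is at most $N-m$. Say that it is *stocked* if its initial density is at least $m$. Every return link has at least one of these properties.

The density of $P_k$ changes at rate at most $2C$. If $P_k$ has room, then $r_{P_k}=2C$ throughout $[0,T]$, and Lemma 3(a) applies to the links entering $b_{k-1}$. If it is stocked, then $f_{P_k}=2C$ throughout $[0,T]$, and Lemma 3(b) applies to $A_{k+1}$.

We use the following expected amounts over $[0,T]$:

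- $I(e)$ is the inflow of link $e$.
- $F_k$ is the flow through node $b_k$.
- $J_k$ is the flow from layer $k$ to layer $k+1$.

Write $y\lesssim y'$ if $y\le y'+K$. Here and below, $K$ denotes a constant that depends only on $L,\sigma,\lambda,v,w,Q',Q''$. In particular, it is independent of $T$, $N$, $\alpha$, the controller and the initial condition.

**Lemma 4.** *Let $\theta_k=1-1/\beta$ if $P_k$ has room, and $\theta_k=1$ otherwise. Let $\theta'_k=1-1/\gamma$ if $P_k$ is stocked, and $\theta_k'=1$ otherwise. For every controller and initial condition,*

$$F_1\lesssim pTQ',\qquad F_k\lesssim\theta_kF_{k-1}+pT\quad(2\le k\le L-2), \tag{6}$$

$$I(A_{L-1})\lesssim pTQ'',\qquad I(A_k)\lesssim\theta'_kI(A_{k+1})+pT\quad(2\le k\le L-2), \tag{7}$$

$$J_k\lesssim F_k+I(A_{k+1})+pT\quad(1\le k\le L-2). \tag{8}$$

*The same holds for the saturated ladder, in which $f_o\equiv Q_o$.*

For a monotone controller, it is enough to study one window in which every link is balanced in expectation.

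**Lemma 5.** *Let the mode process be stationary, and fix a monotone controller. There are a controller and an initial density vector for the saturated ladder with the following properties.*

*(a) Every link of $\mathcal E'$ has equal expected inflow and outflow over $[0,T]$.*

*(b) Let $J$ be the expected amount that this saturated ladder delivers to the destination over $[0,T]$. From any initial densities, the original system delivers at most $n(J+K\sqrt T)+\sum_{e\in\mathcal E'}x_e^{\max}$ in expectation over $[0,nT]$, for every integer $n\ge1$.*

Take $Q'=\beta$ and $Q''=\gamma$, and consider the window supplied by Lemma 5. By (a), every $J_k$ equals $J$. We claim that

$$J\lesssim pT(\beta+\gamma+1). \tag{9}$$

We may assume $J\ge pT(\beta+\gamma+1)$. We show by induction that $F_k\lesssim pT\beta$ for $1\le k\le L-2$. The case $k=1$ is in (6). If $P_k$ has room, the induction step follows from (6), because $(1-1/\beta)\beta+1=\beta$.

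Otherwise $P_k$ is stocked. By (8) at index $k-1$ and the induction hypothesis, $I(A_k)\gtrsim pT\gamma$. Then (7) gives

$$(1-1/\gamma)I(A_{k+1})\gtrsim pT(\gamma-1),$$

so $I(A_{k+1})\gtrsim pT\gamma$. In mode $s_1$, all inflow of $A_{k+1}$ comes from $P_k$. By Lemma 3(b), the expected outflow of $P_k$ is therefore $\gtrsim pT$. By (a), so is $I(P_k)$. Using (a) again,

$$F_k=I(B_k)+I(R_k)=F_{k-1}-I(P_k)+I(R_k)\lesssim F_{k-1}.$$

Here $I(R_k)\lesssim pT$, because this rung has capacity $1$ and receives traffic only in mode $s_0$. This completes the induction. Now (8) at index $L-2$ and the first inequality of (7) give (9).

By Lemma 5(b), the long-run expected delivery rate is at most $p(\beta+\gamma+1)+K/\sqrt T$. For any larger demand, $\mathbb E|X(t)|$ grows linearly, and the network is unstable. Finally,

$$\frac{p(\beta+\gamma+1)}{C}=\frac{p(1/\nu+1)}{1/\nu+1+(L-3)}=\frac{p}{1+\nu(L-3)/(1+\nu)}.$$

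Choosing $T$ large and $N=2m$ proves the theorem. ∎

### 4.5 Proof of Theorem 3

A general controller may fill and drain the return links in long cycles, so Lemma 5 is unavailable. We instead track a cut whose position depends on the state.

Use the same ladder and fault, with $Q'=2\beta-1$ and $Q''=2\gamma-1$. For $1\le k\le L-2$, let

$$H_k(x)=x_o+(\text{total density in layers }1,\dots,k)-kN/2.$$

Define

$$U(x)=-\sqrt N\log\sum_ke^{-H_k/\sqrt N},\qquad \omega_k=\frac{e^{-H_k/\sqrt N}}{\sum_je^{-H_j/\sqrt N}}.$$

Fix $T$, and then take $N$ large. Call $k$ *active* if $H_k\le\min_jH_j+N/4$ at the start of the window.

**Flow across an active cut.** Let $k$ be active and $1\le j<k$. Suppose that $n$ of the links $P_{j+1},\dots,P_k$ lack room. Then

$$n(N-m)-(k-j)N/2\le H_k-H_j\le N/4.$$

For large $N$, integrality gives $2n\le k-j$. Thus at least half of these links have room.

Now let $k<j\le L-2$, and suppose that $n'$ of the links $P_{k+1},\dots,P_j$ are stocked. Then

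$$-N/4\le H_j-H_k\le n'N+Lm+K-(j-k)N/2.$$

For large $N$, this gives $2n'\ge j-k$. Thus at least half of these links are stocked.

Put $\theta=1-1/\beta$, and note that $\sum_{i\ge0}\theta^{\lceil i/2\rceil}=2\beta-1$. Iterating (6) gives

$$F_k\lesssim pT\Big[\sum_{i=0}^{k-2}\theta^{\lceil i/2\rceil}+(2\beta-1)\theta^{\lceil(k-1)/2\rceil}\Big]\le pT(2\beta-1).$$

For the last step, $\lceil(k-1+i)/2\rceil\le\lceil(k-1)/2\rceil+\lceil i/2\rceil$, so the second term in brackets is at most the tail of the series from index $k-1$.

Iterating (7) in the same way gives $I(A_{k+1})\lesssim pT(2\gamma-1)$. By (8),

$$J_k\lesssim pT(2\beta+2\gamma-1)\quad\text{for every active }k. \tag{10}$$

**Growth of $U$.** Let $\hat J_k$ be the realized flow from layer $k$ to layer $k+1$, so that $\mathbb E\hat J_k=J_k$. The capacities give $0\le\hat J_k\le5CT$. Over the window, $H_k$ changes by $\alpha T-\hat J_k$. With the weights evaluated at time $0$, and with $\sqrt N\ge5CT$,

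$$
\begin{aligned}
U(X(T))-U(X(0))&=\alpha T-\sqrt N\log\sum_k\omega_ke^{\hat J_k/\sqrt N}\\
&\ge\alpha T-\sum_k\omega_k\hat J_k-\frac{(5CT)^2}{\sqrt N}.
\end{aligned}
$$

We used $e^y\le1+y+y^2$ on $[0,1]$ and $\log(1+y)\le y$.

The inactive indices have total weight at most $Le^{-\sqrt N/4}$. For $N$ large in terms of $T$, (10) therefore gives

$$\mathbb E\big[U(X(T))-U(X(0))\big]\ge\big(\alpha-p(2\beta+2\gamma-1)\big)T-K.$$

This bound is uniform over controllers and initial conditions. It thus holds in each successive window, conditionally on the past.

Since $U(x)\le H_1(x)\le|x|$, the network is unstable whenever $\alpha>p(2\beta+2\gamma-1)+K/T$. Finally,

$$\frac{p(2\beta+2\gamma-1)}{C}=\frac{p(2/\nu-1)}{2/\nu-1+(L-3)}=\frac{p}{1+\nu(L-3)/(2-\nu)}.$$

Choosing $T$ large and then $N$ large proves the theorem. ∎

## 5 Concluding remarks

For acyclic cell-transmission networks with finite storage, common speeds and two-mode failures, the worst-case resiliency score is of order $p/(1+\nu L)$. Among monotone controllers, this expression is asymptotically exact as $\nu\to0$, uniformly in $L\ge3$, and open-loop control attains it. In a deep network, it can therefore be worth more to make actuators fail closed than to refine the feedback law.

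These are worst-case statements, and feedback may still help substantially on a particular network. We have not determined whether non-monotone control can realize the factor of about two that separates Theorems 2 and 3. Cyclic networks and link-dependent speeds also remain open.

## Appendices

### A.1 Proof of Lemma 1

Each of $V^-$, $V^+$, $\Psi$ and $M$ is a sum of piecewise linear functions of single coordinates. An absolutely continuous coordinate has derivative zero almost everywhere on each of its level sets. The slopes chosen at breakpoints are therefore immaterial. A function with slopes $y_e$ has derivative

$$\alpha y_o-\sum_{(e,j)\in\mathcal P}q_{ej}(y_e-y_j),\qquad y_d:=0. \tag{11}$$

For $V^-$, the slope is $0$ on starved links and $1$ on all other links. For $V^+$, it is $1$ on congested links and on $o$, and $0$ elsewhere.

Suppose that the mode is nominal and $x_o\ge C/v$, so that $\varphi_o=1$. For either function, $y_e=1$ implies $\varphi_e=1$, and $y_j=0$ implies $\rho_j=1$. Thus $y_e>y_j$ implies $q_{ej}\ge u_{ej}$. If $y_e<y_j$, then $j\ne d$, and (2) gives $q_{ej}\le u_{ej}$. By conservation of $u$, (11) is at most

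$$\alpha-\sum_{(e,j)\in\mathcal P}u_{ej}(y_e-y_j)=\alpha-C.$$

Every pair satisfies $\ell_e-\ell_j\ge1$. Every pair, including those with $j=d$, also satisfies

$$q_{ej}\ge u_{ej}\min\{\varphi_e,\rho_j\}\ge u_{ej}(\varphi_e+\rho_j-1).$$

Since $\varphi_o=\rho_d=1$, the right-hand sides sum to $C+M$. This proves (4).

Now allow any feasible flows. A starved link loses density at rate at most $f_e$, and a congested link gains density at rate at most $r_e$. Hence

$$\dot V^-\le\alpha+\sum_{e\text{ starved}}f_e,\qquad \dot V^+\le\alpha+\sum_{e\text{ congested}}r_e.$$

The two sums consist of distinct terms of $M$, which gives the first inequality of (5).

The slopes of $\frac12(V^-+V^+)$ lie in $[0,1]$. The slopes of $\frac12(V^-+V^+)+\Psi$ are therefore non-increasing along every pair, and the slope at $o$ is $L+2$. By (11), the second inequality follows.

A starved link contributes $f_e=vx_e$ to $M$, with derivative at least $-vf_e$. A congested link contributes $r_e=w(x_e^{\max}-x_e)$, with derivative at least $-wr_e$. The other contributions have derivative zero. This gives the third inequality. ∎

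### A.2 Proof of Lemma 2

The function $\mathbf 1_{\{s=s_0\}}-p$ has stationary mean zero. By irreducibility, there is a vector $h$ with

$$\sum_{s'}\lambda_{ss'}(h_{s'}-h_s)=\Gamma C(\mathbf 1_{\{s=s_0\}}-p).$$

Add a constant to $h$ so that $\tilde W=W+h_s$ is nonnegative. Let $\kappa=p\Gamma C-Y\alpha>0$. Then $\mathscr L\tilde W\le-\kappa$ for $x_o\ge C/v$.

Both $\mathscr L\tilde W$ and the jumps of $\tilde W$ are bounded everywhere. Hence there are constants $c_1,c_2$ such that, in every state,

$$\mathscr L(\tilde W^2)\le2\tilde W\mathscr L\tilde W+c_1\le-2\kappa Yx_o+c_2.$$

The flows are bounded, so $\tilde W$ is bounded on finite time intervals. Dynkin's formula gives

$$\frac1t\int_0^t\mathbb EX_o(\tau)\,d\tau\le\frac{c_2+\tilde W(S(0),X(0))^2/t}{2\kappa Y}.$$

All other densities are bounded, so the network is stable. ∎

### A.3 Proof of Lemma 3

For $i=0,1$, let

$$G_i=\mathbb E\int_0^Tf_e(X_e(t))\mathbf 1_{\{S(t)=s_i\}}\,dt.$$

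We have $\dot X_e\ge-f_e$, and the slope of $f_e$ lies in $[0,v]$. Hence $\frac d{dt}f_e(X_e)\ge-vf_e(X_e)$.

Apply Dynkin's formula to $f_e(x_e)\mathbf 1_{\{s=s_1\}}$, which takes values in $[0,Q_e]$. This gives

$$\sigma G_0-(\lambda+v)G_1\le Q_e.$$

The expected outflow in mode $s_1$ equals $G_1$. The expected total outflow is at most $G_0+G_1\le\beta G_1+Q_e/\sigma$. This proves (a).

For (b), $\dot X_e\le r_e$ gives $\frac d{dt}r_e(X_e)\ge-wr_e(X_e)$. The same argument applies with $r_e,w,\gamma$ in place of $f_e,v,\beta$. ∎

### A.4 Proof of Lemma 4

The expected time spent in $s_0$ is at most $pT+1/(\sigma+\lambda)$. Rungs receive traffic only in that mode, so $I(R_k)\lesssim pTQ_{R_k}$. The inflow and outflow of a rail or rung differ by at most its storage, which is at most $K$.

It follows that $F_1\lesssim I(R_1)$ and $F_k\lesssim I(B_k)+I(R_k)$. Link $B_k$ receives traffic only in mode $s_0$. Thus $I(B_k)$ is at most the nominal-mode part of $F_{k-1}$. If $P_k$ has room, Lemma 3(a) shows that this part is $\lesssim(1-1/\beta)F_{k-1}$. This proves (6).

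The only successor of $A_{L-1}$ is $R_L$, so $I(A_{L-1})\lesssim pTQ''$. For $2\le k\le L-2$, link $A_k$ discharges only in mode $s_0$, into $A_{k+1}$ or $R_{k+1}$. If $P_k$ is stocked, Lemma 3(b) shows that the nominal-mode part of $I(A_{k+1})$ is $\lesssim(1-1/\gamma)I(A_{k+1})$. This proves (7).

Finally, $J_k=F_k+I(A_{k+1})+I(R_{k+1})$, which gives (8). No step uses the density of the origin link, so the argument also covers the saturated ladder. ∎

### A.5 Proof of Lemma 5

We use two standard results.

- *Kamke's comparison theorem* [16, Appendix B]. Let $g$ be Lipschitz, with $g_e$ non-decreasing in $z_{e'}$ for $e'\ne e$. If $\dot z\le g(z)$, $\dot z'=g(z')$ and $z(0)\le z'(0)$, then $z(t)\le z'(t)$ for all $t\ge0$. We apply this between mode jumps.
- *The Efron–Stein inequality* [17, Theorem 3.1]. Let $\xi$ be a square-integrable function of finitely many independent inputs, and let $\xi^{(i)}$ be obtained by resampling input $i$. Then $\operatorname{Var}\xi\le\frac12\sum_i\mathbb E(\xi-\xi^{(i)})^2$.

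**Saturation.** Write $x=(x_o,z)$, where $z$ lies in the box $\mathcal Z=\prod_{e\in\mathcal E'}[0,x_e^{\max}]$. The nominal flows $q(x_o,\cdot)$ are bounded and uniformly Lipschitz. Along some sequence $x_o\to\infty$, they converge uniformly to a limit $q^\infty$. This limit is Lipschitz, monotone, and feasible for the saturated ladder.

By monotonicity in $x_o$, the net inflow of each link of $\mathcal E'$ under $q^\infty$ is at least its net inflow under $q(x_o,\cdot)$. The fault does not depend on $x_o$. By comparison, the saturated system has densities at least as large along every mode path. Its deliveries are then at least as large, since exit links discharge $f_e$. It is enough to bound the deliveries of the saturated system.

**Contraction.** Fix a mode path on an interval. For the saturated system started at $z$, let $\Phi z$ be the final state and $D(z)$ the amount delivered. We claim that

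$$|(\Phi z-\Phi z')^+|+\big(D(z)-D(z')\big)^+\le|(z-z')^+|. \tag{12}$$

Let $\hat z$ be the coordinatewise maximum of $z$ and $z'$. Its trajectory dominates both others, so $D(\hat z)\ge\max\{D(z),D(z')\}$. The outflow of $o$ is non-increasing in $z$, so this trajectory draws no more from the origin than that of $z'$. Conservation of mass gives

$$|\Phi\hat z-\Phi z'|+D(\hat z)-D(z')\le|\hat z-z'|,$$

which implies (12). Adding (12) to the same inequality with $z$ and $z'$ exchanged shows that $\Phi$ is non-expansive in the $1$-norm.

**A balanced window.** Now let the mode path be stationary on $[0,T]$. The map $z\mapsto\mathbb E[\Phi z]$ is continuous from $\mathcal Z$ to itself. By Brouwer's theorem, it has a fixed point $z^*$. Starting from $z^*$ gives (a), with $J=\mathbb ED(z^*)$.

We next bound the fluctuation of $\Phi z^*$. Generate the mode path from $S(0)$ and a Poisson process of rate $\sigma+\lambda$, redrawing the mode from $(p,1-p)$ at each point. This gives $T+1$ independent inputs: $S(0)$ and the marked points in each unit interval.

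Resampling one input changes the path only on an interval whose length is at most one plus an exponential variable of rate $\sigma+\lambda$. During that interval, the two trajectories separate at rate at most $K$, because the capacities do not depend on $N$. Afterwards, their distance does not increase. By the Efron–Stein inequality, each coordinate of $\Phi z^*$ has variance at most $KT$. Hence

$$\mathbb E|\Phi z^*-z^*|\le K\sqrt T. \tag{13}$$

**Summation.** By (12) and the triangle inequality, for every $z$ and every mode path,

$$D(z)\le D(z^*)+|\Phi z^*-z^*|+|(z-z^*)^+|-|(\Phi z-z^*)^+|.$$

Apply this to $n$ consecutive windows, with $z$ the state of the saturated system at the start of each. The last two terms telescope, and their sum is at most $\sum_{e\in\mathcal E'}x_e^{\max}$.

The first two terms depend only on the mode path in the window. By stationarity and (13), their sum has expectation at most $J+K\sqrt T$ in each window. This proves (b). ∎
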